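# The sharp threshold for uncorrelated dependence between high dimensional vectors with proportionally many dependent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf x=A\mathbf w$ and $\mathbf y=B\mathbf v$, where $A$ and $B$ are unknown invertible matrices and $r$ pairs of coordinates of $\mathbf w$ and $\mathbf v$ are dependent but uncorrelated. The number $r$ is proportional, or equal, to the dimensions. For local departures of strength $\varepsilon$ from independent normal coordinates, we find the limit of the normalized log-likelihood ratio as an explicit maximum over two variables. It has a first order transition at the sample size $n=\lambda_c r/\varepsilon^2$. Above this size an affine invariant test is consistent, attains the optimal error exponent, and tolerates small perturbations of the data of order $\varepsilon$ per entry. Below it the optimal exponent is zero, and a perturbation of order $o(\varepsilon)$ per entry turns the data into an exact null sample. The constant $\lambda_c$ is expressed through the logarithmic energy of an information-plus-noise law, and it is strictly smaller than the value given by the rank one formula. Applications include ARCH type dependence and independent component analysis.

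## 1. Introduction

Many data sets record two large groups of variables on the same units, and the first question is whether the groups are related. Given $n$ independent copies of $\mathbf x\in\mathbb R^{p_1}$ and $\mathbf y\in\mathbb R^{p_2}$, the problem is to test

$$
\mathbb H_0:\ \mathbf x\text{ and }\mathbf y\text{ are independent}\qquad\text{against}\qquad \mathbb H_1:\ \mathbf x\text{ and }\mathbf y\text{ are dependent}. \tag{1.1}
$$

Canonical correlation analysis (CCA) is the classical tool, and it does not depend on the bases in which the two vectors are recorded. Yang and Pan [22] obtained the null distributions of classical and regularized CCA statistics in high dimensions. They also asked whether such tests can detect dependence without correlation. In their two simulated examples, each coordinate of $\mathbf x$ drives the mean or the variance of one coordinate of $\mathbf y$. For the second example they restore power by squaring the entries before applying CCA.

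Squaring entries presupposes that the dependent coordinates are known. If we observe only unknown linear mixtures of them, the coordinates must be learned together with the dependence. In the examples of [22] there are as many dependent pairs as the dimensions allow, so two whole bases are unknown. This paper determines, with the exact constant, how many observations are then needed.

For $r$ dependent pairs of strength $\varepsilon$, the critical sample size is $\lambda_c r/\varepsilon^2$, where

$$
\lambda_c=\min_{q_1,q_2}\frac{2\{J_{\theta_1}(q_1)+J_{\theta_2}(q_2)\}}{\xi(q_1,q_2)} .
$$

Here $\xi$ is the generating function of the squared Hermite coefficients of the dependence, and $\theta_j=\lim r/p_j$. The function $J_\theta$ is the information needed to learn an orthonormal frame to accuracy $q$, and it is computed by random matrix theory. The same threshold governs the optimal error exponent, the existence of tests that tolerate small perturbations, and estimation of the dependence.

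The proof has two new steps. First, a transport inequality shows that one observation carries the same information as a Gaussian measurement of the score. This holds however slowly $\varepsilon$ tends to zero, even when the likelihood ratio of a single observation is far from one. Second, we control the $r\times r$ matrix of overlaps between two posterior draws. Its off-diagonal part has Frobenius norm as large in order as its diagonal, so the overlap concentration used at fixed rank is not available. We show instead that the overlap matrix is close to a multiple of the identity along all matchings of rows to columns simultaneously, and that this suffices.

Several lines of earlier work are related.

- For linear dependence, the null spectrum of CCA goes back to Wachter [21]. Transitions at fixed rank were studied in [3, 7, 15], and regularized tests were recently developed further by Li [17].
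- For nonlinear dependence, [11, 23] study the power of distance covariance. Rates for a single non-Gaussian direction or a single higher order canonical relation appear in [10, 19], and rates for independent component analysis in [1].
- Exact thresholds are known for spiked tensors of fixed rank [8, 14, 16], and for spiked matrices of slowly growing rank [5]. At proportional rank, formulas are available for rotationally invariant signals, where the logarithmic energy already appears [20]. Without that invariance the picture is largely conjectural [4].

We know of no earlier exact threshold for nonlinear dependence at proportional rank. The use of small Gaussian side observations comes from [6], and the convexity argument of Section B.3 is adapted from [8].

The results have three limits. They concern local alternatives, so $n/r\to\infty$, although arbitrarily slowly. We do not know how to compute the optimal statistic in polynomial time. Finally, we do not prove contiguity below the threshold. It is false in general (Section 5.2), and we leave open whether it holds when enough low order coefficients vanish.

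Section 2 gives the model and the main theorem. Section 3 introduces the test statistic, Section 4 studies its power, and Section 5 gives applications. The theorems are proved in Appendix A. Appendix B contains the random matrix calculation and a theorem on a Gaussian experiment used in those proofs.

## 2. Methodology and theory

We write $\gamma$ for the standard normal law in any dimension and $\|\cdot\|$ for the norm of $L^2(\gamma)$. Euclidean and Frobenius norms are written $|\cdot|$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. The following assumptions hold throughout.

**Assumption 1.** We have $r\le\min(p_1,p_2)$, and as $r\to\infty$,

$$
r/p_j\to\theta_j\in(0,1],\qquad \varepsilon\to0,\qquad n\varepsilon^2/r\to\lambda\in(0,\infty).
$$

**Assumption 2.** The data are $X=AW$ $(p_1\times n)$ and $Y=BV$ $(p_2\times n)$, with $A$ and $B$ invertible. Under $\mathbb H_0$ the entries of $W$ and $V$ are independent standard normal. Under $\mathbb H_1$ the pairs $(W_{ki},V_{ki})$ with $k\le r$ have law $\mu_\varepsilon$ and the other entries are standard normal; these pairs and entries are mutually independent.

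**Assumption 3.** There is a nonzero $f\in C^2(\mathbb R^2)$ such that $f$ and $\nabla f$ grow at most polynomially, $f$ is orthogonal in $L^2(\gamma)$ to the polynomials of degree at most two, and

$$
\mathrm{KL}(\mu_\varepsilon\|\gamma)=\tfrac12\varepsilon^2\|f\|^2+o(\varepsilon^2),\qquad \int\phi\,d\mu_\varepsilon=\int\phi\,(1+\varepsilon f)\,d\gamma+o(\varepsilon) \tag{2.1}
$$

for every bounded continuous $\phi$.

Expand $f(w,v)=\sum f_{ab}h_a(w)h_b(v)$ in orthonormal Hermite polynomials, and put

$$
\xi(q_1,q_2)=\sum_{a+b\ge3}f_{ab}^2\,q_1^aq_2^b . \tag{2.2}
$$

**Remark 1.** Problem (1.1) corresponds to $f_{a0}=f_{0b}=0$ for all $a,b$. The marginals are then normal to first order, so neither sample alone reveals the coordinates. The only remaining orthogonality condition is $f_{11}=0$, which says that the pairs are uncorrelated.

We next need some random matrix quantities. Let $U$ be uniform among $r\times p$ matrices with orthonormal rows. Let $N$ be an independent standard normal matrix of the same size, and let $r/p\to\theta$. By [9], the empirical spectral distribution (ESD) of $r^{-1}(\sqrt{sr}\,U+N)(\sqrt{sr}\,U+N)^T$ converges to a law $\rho_{\theta,s}$ whose Stieltjes transform solves

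$$
\frac1{m(z)}=\frac{s}{1+m(z)}-z\{1+m(z)\}+\frac1\theta-1 .
$$

Define

$$
\mathcal E_\theta(\rho)=\frac12\int\{x-(\theta^{-1}-1)\log x\}\,d\rho(x)-\frac12\iint\log|x-y|\,d\rho(x)\,d\rho(y),
$$

$$
\psi_\theta(s)=\mathcal E_\theta(\rho_{\theta,s})-\mathcal E_\theta(\rho_{\theta,0}),\qquad J_\theta(q)=\sup_{s\ge0}\{sq/2-\psi_\theta(s)\},\quad 0\le q\le1. \tag{2.3}
$$

**Proposition 1.** *The divergence of $\sqrt{sr}\,U+N$ from $N$, divided by $r^2$, converges to $\psi_\theta(s)$. Moreover, for some $c>0$,*

$$
cq^2\le J_\theta(q)<\frac{-\log(1-q)-q}{2\theta},\qquad 0<q<1. \tag{2.4}
$$

Put

$$
\mathcal F(\lambda)=\max_{q\in[0,1]^2}\Big\{\frac\lambda2\xi(q)-J_{\theta_1}(q_1)-J_{\theta_2}(q_2)\Big\},\qquad 
\lambda_c=\min_{q\in[0,1]^2:\ \xi(q)>0}\frac{2\{J_{\theta_1}(q_1)+J_{\theta_2}(q_2)\}}{\xi(q)} . \tag{2.5}
$$

Since $\xi(q)=O(|q|^3)$, (2.4) shows that $0<\lambda_c<\infty$ and that the minimum is attained at some $q_c\ne0$. The convex function $\mathcal F$ vanishes exactly on $[0,\lambda_c]$. Its right derivative at $\lambda_c$ is at least $\xi(q_c)/2>0$.

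Let $\bar P$ be the law of $(X,Y)$ under $\mathbb H_1$ when $A$ and $B$ are independent Haar orthogonal matrices. Let $P_0$ be the standard normal law of $(X,Y)$, which is its null law for all orthogonal $A,B$.

**Theorem 2.1.** *Under Assumptions 1–3,*

$$
\frac1{r^2}\log\frac{d\bar P}{dP_0}\longrightarrow\mathcal F(\lambda)\qquad\text{in }L^1(\bar P).
$$

**Remark 2.** The upper bound in (2.4) is the function that appears for a single spherical spike [14, 16]. Substituting it in (2.5) gives a strictly larger threshold. Thus the directions help to locate one another through their orthogonality.

**Remark 3.** No rate is imposed on $\varepsilon\to0$. By a diagonal argument, the limits in this paper also hold as iterated limits: first $r\to\infty$ with $\varepsilon$ fixed and $p_1,p_2$ proportional to $n$, and then $\varepsilon\to0$ with $\lambda$ fixed.

## 3. Test statistics

Call $g:\mathbb R^2\to\mathbb R$ *regular* if it is $C^2$, is bounded together with its first two derivatives, and is orthogonal to the polynomials of degree at most two. We always take $r$ large enough that $|\varepsilon g|\le1/2$.

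Let $\Theta=(U_1,U_2)$, where $U_j$ is $r\times p_j$ with orthonormal rows $u_{j1},\dots,u_{jr}$. Write $d\Theta$ for the uniform law, and put

$$
L_\Theta(\mathbf x,\mathbf y)=\prod_{k=1}^r\{1+\varepsilon g(u_{1k}\cdot\mathbf x,\,u_{2k}\cdot\mathbf y)\},\qquad 
Z^g(X,Y)=\int\prod_{i=1}^nL_\Theta(\mathbf x_i,\mathbf y_i)\,d\Theta .
$$

Let $\hat X$ satisfy $\hat X\hat X^T=nI$ and have a row space containing that of $X$. When $X$ has full rank we take $\hat X=(XX^T/n)^{-1/2}X$. Define $\hat Y$ in the same way. The proposed statistic is

$$
\Lambda_n(g)=\log Z^g(\hat X,\hat Y). \tag{3.1}
$$

Like CCA, it uses systems of uncorrelated standardized linear combinations of each vector. It averages a nonlinear criterion over these systems, where CCA maximizes a correlation.

**Theorem 3.1.** *For regular $g$, the law of $\Lambda_n(g)$ does not depend on $A$ or $B$. Under $\mathbb H_0$ there is a constant $C$ such that*

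$$
P\{\Lambda_n(g)\ge x\}\le\exp(-x+C\varepsilon r^2)\qquad\text{for all }x .
$$

## 4. The power under local alternatives

The size of a test is its largest null rejection probability over all invertible $A,B$. Its power is its smallest rejection probability under $\mathbb H_1$ over the same class. For $\beta\in(0,1)$, let $\alpha_n(\beta)$ be the infimum of the sizes of tests with power at least $\beta$.

**Theorem 4.1.** *Under Assumptions 1–3, $-r^{-2}\log\alpha_n(\beta)\to\mathcal F(\lambda)$. Tests based on (3.1) come arbitrarily close to this exponent. The limit is the same if $A$ and $B$ are known to be orthogonal.*

An *$\eta$-perturbation* of the data is a pair

$$
\big(A(W+\Delta_1),\,B(V+\Delta_2)\big)\qquad\text{with}\qquad|\Delta_1|^2+|\Delta_2|^2\le\eta^2r^2 .
$$

Its root mean square size per entry is of order $\eta\varepsilon$. It is therefore a small fraction of the strength of the dependence when $\eta$ is small.

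**Theorem 4.2.** *Suppose that Assumptions 1–3 hold.*

(a) *If $\lambda>\lambda_c$, there are a regular $g$ and an $\eta>0$ with the following property. Under either hypothesis, with probability tending to one uniformly in $A,B$, the test that rejects when $\Lambda_n(g)>r^2\mathcal F(\lambda)/2$ decides correctly on every $\eta$-perturbation of the data.*

(b) *If $\lambda\le\lambda_c$, then for every $\eta>0$ and every sequence of tests there are orthogonal $A,B$ and a random $\eta$-perturbation of the data under $\mathbb H_1$ on which the rejection probability exceeds the size by at most $o(1)$.*

The threshold also applies to estimation. When $A$ and $B$ are orthogonal, let $u_{1k}$ and $u_{2k}$ be their $k$th columns. The dependence is then described by the normalized score

$$
T_\Theta(\mathbf x,\mathbf y)=r^{-1/2}\sum_{k=1}^rf(u_{1k}\cdot\mathbf x,\,u_{2k}\cdot\mathbf y),\qquad\|T_\Theta\|=\|f\| . \tag{4.1}
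$$

**Theorem 4.3.** *Suppose in addition that $f$ is regular and $\mu_\varepsilon=(1+\varepsilon f)\gamma$. At every $\lambda$ where $\mathcal F$ is differentiable,*

$$
\inf_{\hat T}\ \sup_{A,B\ \mathrm{orthogonal}}E\|\hat T-T_\Theta\|^2\longrightarrow\|f\|^2-2\mathcal F'(\lambda).
$$

Thus no estimator improves asymptotically on $\hat T=0$ when $\lambda<\lambda_c$. At $\lambda_c$ the limiting risk drops discontinuously, by at least $\xi(q_c)$.

## 5. Applications

In the first two examples $w$ and $\zeta$ are independent standard normal variables, and $\mu_\varepsilon$ is the law of $(w,v)$. They are local versions of the examples in [22]. In both, all population canonical correlations vanish.

### 5.1. Uncorrelated but dependent

Let $v=\zeta+\varepsilon\phi(w)$, where $\phi=\sum_{a\ge2}\phi_ah_a$ is a nonzero polynomial, such as $w^{2k}-Ew^{2k}$. Then $\mathrm{KL}(\mu_\varepsilon\|\gamma)=\varepsilon^2\|\phi\|^2/2$. Assumption 3 holds with $f=\phi(w)v$, and

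$$
\xi(q_1,q_2)=q_2\sum_a\phi_a^2q_1^a .
$$

### 5.2. ARCH type dependence

Let $v=\zeta\sqrt{1-\varepsilon+\varepsilon w^2}$. With $\delta=\varepsilon(w^2-1)$, the divergence is $\frac12E\{\delta-\log(1+\delta)\}\sim\varepsilon^2/2$. Assumption 3 holds with $f=h_2(w)h_2(v)$. If $p_1=p_2=r$, then

$$
\lambda_c=\min_{q_1,q_2>0}\frac{2\{J_1(q_1)+J_1(q_2)\}}{q_1^2q_2^2}<3.96,
$$

where the numerical bound uses (2.4) at $q_1=q_2=0.8$.

This example shows why perturbations appear in Theorem 4.2(b). For orthogonal $A,B$, the squared lengths $|\mathbf x|^2$ and $|\mathbf y|^2$ have correlation of order $\varepsilon$. Their sample correlation therefore detects the dependence as soon as $n\varepsilon^2\to\infty$. Below $\lambda_c r/\varepsilon^2$, however, no such test survives a perturbation that is negligible relative to the signal.

### 5.3. Independent component analysis

If $f$ depends only on $w$, then $X$ is an unknown mixture containing $r$ weakly non-normal sources, and $r=p_1$ is allowed. The theorems give the threshold $\lambda_c=\min_q2J_{\theta_1}(q)/\xi(q,0)$ for testing normality of the sources and for estimating the score.

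## Appendix A. Proofs of the theorems

### A.1. Notation and standard facts

We give $\Theta$ the uniform prior. Brackets $\langle\cdot\rangle$ denote posterior expectation given the data under discussion, and $\Theta,\Theta'$ denote independent posterior draws. By Bayes' rule, a posterior draw and the true parameter have the same joint law with the data. For any Hilbert space valued function $S$ of $\Theta$, the quantity $E\|\langle S\rangle\|^2$ does not decrease when more is observed.

With $Q_j=U_jU_j'^T$, Mehler's formula gives

$$
(T_\Theta,T_{\Theta'})_{L^2(\gamma)}=\frac1r\sum_{k,l}\xi(Q_{1,kl},Q_{2,kl}). \tag{A.1}
$$

We use two standard facts.

**(F1)** [2]. If $|\varepsilon g|\le1/2$, every product $P$ of copies of $(1+\varepsilon g)\gamma$ and standard normal laws satisfies a logarithmic Sobolev inequality with an absolute constant (Holley–Stroock). Hence 1-Lipschitz functions are sub-Gaussian under $P$ with bounded variance proxy. Also, $W_2(\rho,P)^2\le C\,\mathrm{KL}(\rho\|P)$ for all $\rho$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, Otto–Villani).

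**(F2)** [12, 18]. Let bounded signals $S_j(\Theta)$ be observed as $\sqrt{t_j}S_j$ plus independent white noises. The divergence $K(t)$ of the observations from pure noise is $C^1$ and convex on the closed orthant, and $\partial_jK=\frac12E\|\langle S_j\rangle\|^2$. Convexity holds because the second derivative in a direction $a$ is $\frac12E\operatorname{tr}(D\Gamma D\Gamma)\ge0$. Here $\Gamma$ is the posterior covariance and $D$ multiplies the $j$th signal by $a_j$. Signals in a separable Hilbert space are covered by finite dimensional approximation, and the statements hold conditionally on other data.

For regular $g$, let $P^g$ be the law of $(W,V)$ when $\mu_\varepsilon=(1+\varepsilon g)\gamma$. Let $\bar P^g$ be the corresponding Haar mixture, so that $Z^g=d\bar P^g/dP_0$. Let $\mathcal F_g$ be (2.5) with $g$ in place of $f$. Direct differentiation shows that, for a constant $K_g=O(\sup|\nabla g|)$,

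$$
\log Z^g\ \text{is }K_gr\text{-Lipschitz and invariant under rotations of }X\text{ and }Y. \tag{A.2}
$$

### A.2. The information in one observation

In this subsection $T_\Theta$ is defined by (4.1) with a regular $g$ in place of $f$.

**Lemma A.1.** *Let $\mathcal D$ be any data about $\Theta$. Let $z$ be a further observation with law $L_\Theta\gamma$, conditionally independent of $\mathcal D$ given $\Theta$. Let $\kappa$ and $\kappa^+$ be the values of $E\|\langle T\rangle\|^2$ given $\mathcal D$ and given $(\mathcal D,z)$. Then, with $C$ depending only on $g$,*

$$
\frac\kappa2-C\varepsilon\le\frac{E\,\mathrm{KL}(\text{law of }z\text{ given }\mathcal D\,\|\,\gamma)}{\varepsilon^2r}\le\frac{\kappa^+}2+C\varepsilon .
$$

*Proof.* Let $z_\tau=e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,\zeta$, with $\zeta$ standard normal and independent of everything else. Given $\Theta$, its density relative to $\gamma$ is $L_{\Theta,\tau}$, which is $L_\Theta$ with $g$ replaced by its Ornstein–Uhlenbeck transform $g_\tau$. Let $\bar L_\tau$ be the average of $L_{\Theta,\tau}$ under the posterior $\pi$ given $\mathcal D$.

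By de Bruijn's identity, the expected divergence equals $\int_0^\infty\mathcal I(\tau)\,d\tau$, where

$$
\mathcal I(\tau)=E|\nabla\log\bar L_\tau(z_\tau)|^2=E\{\nabla\log L_{\Theta,\tau}(z_\tau)\cdot\nabla\log L_{\Theta',\tau}(z_\tau)\}.
$$

Here $\Theta,\Theta'$ are independent posterior draws given $(\mathcal D,z_\tau)$.

Let $S_\Theta(\mathbf x,\mathbf y)=\sum_kg_\tau(u_{1k}\cdot\mathbf x,u_{2k}\cdot\mathbf y)$. Orthonormality of the frames gives

$$
|\nabla S_\Theta|\le Ce^{-\tau}\sqrt r,\qquad\|\nabla^2S_\Theta\|_{\rm op}\le Ce^{-2\tau},\qquad|\nabla\log L_{\Theta,\tau}-\varepsilon\nabla S_\Theta|\le C\varepsilon^2e^{-\tau}\sqrt r .
$$

Therefore $\mathcal I(\tau)=\varepsilon^2E\,h_{\Theta,\Theta'}(z_\tau)+O(\varepsilon^3re^{-2\tau})$. The function $h_{\Theta,\Theta'}=\nabla S_\Theta\cdot\nabla S_{\Theta'}$ is $Ce^{-3\tau}\sqrt r$-Lipschitz.

Given $\mathcal D$, the triple $(\Theta,\Theta',z_\tau)$ has density $L_{\Theta,\tau}L_{\Theta',\tau}/\bar L_\tau$ relative to $\pi\otimes\pi\otimes\gamma$. Its expected divergence from that product is

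$$
2E\log L_{\Theta,\tau}(z_\tau)-E\log\bar L_\tau(z_\tau)\le2r\,\mathrm{KL}\big((1+\varepsilon g_\tau)\gamma\,\|\,\gamma\big)\le2r\varepsilon^2\|g\|^2 .
$$

By the chain rule, the same bound holds for the expected divergence from $\gamma$ of the law of $z_\tau$ given $(\mathcal D,\Theta,\Theta')$. Then (F1) gives

$$
E\,h_{\Theta,\Theta'}(z_\tau)=E\int h_{\Theta,\Theta'}\,d\gamma+O(\varepsilon re^{-3\tau}).
$$

Let $T^{(j)}$ be the component of $T$ of Hermite degree $j$. Then $\int h_{\Theta,\Theta'}\,d\gamma=r\sum_jje^{-2j\tau}(T_\Theta^{(j)},T_{\Theta'}^{(j)})$, and so

$$
\mathcal I(\tau)=\varepsilon^2r\sum_jje^{-2j\tau}E\|\langle T^{(j)}\rangle\|^2+O(\varepsilon^3re^{-2\tau}).
$$

The posterior here is given $(\mathcal D,z_\tau)$. Each expectation therefore lies between its values given $\mathcal D$ and given $(\mathcal D,z)$. Integrating and using $\int_0^\infty je^{-2j\tau}d\tau=1/2$ proves the lemma. ∎

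**Lemma A.2.** *For regular $g$, $r^{-2}\log Z^g\to\mathcal F_g(\lambda)$ in $L^1(P^g)$.*

*Proof.* Consider $m$ independent observations from $L_\Theta\gamma$, together with an observation of $\sqrt{t'}\,rT_\Theta$ in white noise. Let $H_r(t,t')$ be $r^{-2}$ times the divergence of these data from pure noise at $t=m\varepsilon^2/r$, interpolated linearly in $t$. Let $\kappa(m,t')=E\|\langle T\rangle\|^2$.

Between the grid points $m$ and $m+1$, Lemma A.1, the chain rule and (F2) give

$$
\partial_tH_r,\ \partial_{t'}H_r\in\big[\tfrac12\kappa(m,t')-C\varepsilon,\ \tfrac12\kappa(m+1,t')+C\varepsilon\big]. \tag{A.3}
$$

Since $\kappa$ is nondecreasing in $m$ and at most $\|g\|^2$, the functions $H_r$ are uniformly Lipschitz. For the same reason, the integral of $|\partial_tH_r-\partial_{t'}H_r|$ over a bounded rectangle is $O(\varepsilon)$. Every subsequential limit is therefore a function of $t+t'$.

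Theorem B.1 below gives $H_r(0,t')\to\mathcal F_g(t')$. Hence

$$
H_r(t,0)\to\mathcal F_g(t)\quad\text{locally uniformly}. \tag{A.4}
$$

This proves convergence of the mean of $r^{-2}\log Z^g$. By (A.2) and (F1), its variance is $O(r^{-2})$. ∎

### A.3. Proof of Theorem 2.1

Multiply $f$ by a smooth cutoff at radius $R$. Then subtract a combination of fixed smooth compactly supported functions to restore orthogonality to the polynomials of degree at most two. This gives a regular $g$ with $\|f-g\|=O(e^{-R^2/5})$ and with $K_g$ polynomial in $R$. Thus

$$
(1+K_g)\|f-g\|\ \text{can be made arbitrarily small}. \tag{A.5}
$$

Let $P$ be the law of $(W,V)$ under $\mathbb H_1$. Expanding $\log(1+\varepsilon g)$ and using (2.1), we get

$$
\mathrm{KL}\big(\mu_\varepsilon\,\|\,(1+\varepsilon g)\gamma\big)=\tfrac12\varepsilon^2\|f-g\|^2+o(\varepsilon^2).
$$

By (F1), with $C_0$ independent of $g$,

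$$
\mathrm{KL}(P\|P^g)=\tfrac\lambda2r^2\{\|f-g\|^2+o(1)\},\qquad W_2(P,P^g)\le C_0r\{\|f-g\|+o(1)\}. \tag{A.6}
$$

Write $\log(d\bar P/dP_0)=\log Z^g+\log(d\bar P/d\bar P^g)$. The second term has $L^1(\bar P)$ norm at most $\mathrm{KL}(P\|P^g)+1$. For the first term, use Lemma A.2, (A.2) and an optimal coupling of $P$ and $P^g$. Together these give

$$
\limsup E_{\bar P}\Big|r^{-2}\log\frac{d\bar P}{dP_0}-\mathcal F_g(\lambda)\Big|\le C_0K_g\|f-g\|+\frac\lambda2\|f-g\|^2 .
$$

Finally, $|\mathcal F_g(\lambda)-\mathcal F(\lambda)|\le\frac\lambda2\|f-g\|(\|f\|+\|g\|)$. The theorem follows from (A.5). ∎

### A.4. Proof of Theorem 3.1

The matrices $\hat X$ and $\hat W$ differ by an orthogonal factor on the left, and so do $\hat Y$ and $\hat V$. Invariance follows from (A.2).

Let $\ell(W,V)=\sum_{k\le r,\,i\le n}\log\{1+\varepsilon g(W_{ki},V_{ki})\}$. Then

$$
|\nabla\ell|\le C\varepsilon\sqrt{nr},\qquad\|\nabla^2\ell\|_{\rm op}\le C\varepsilon. \tag{A.7}
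$$

Under $\mathbb H_0$, rotational invariance gives $Ee^{\Lambda_n(g)}=Ee^{\ell(\hat W,\hat V)}$.

Write $W=S^{1/2}\hat W$, where $S=WW^T/n$ is independent of $\hat W$. We have $E|S^{1/2}-I|^2\le E|S-I|^2\le Cr^2/n$. Also $ES^{1/2}=cI$, where $1-c=E|S^{1/2}-I|^2/(2p_1)\le Cr/n$. Hence

$$
|E(W-\hat W\mid\hat W)|\le C(r/n)\sqrt{nr},\qquad E(|W-\hat W|^2\mid\hat W)\le Cr^2 .
$$

The same bounds hold for $V$. Taylor's formula at $(\hat W,\hat V)$ and (A.7) give

$$
E\{\ell(W,V)\mid\hat W,\hat V\}\ge\ell(\hat W,\hat V)-C\varepsilon r^2 .
$$

By Jensen's inequality, $1=Ee^{\ell(W,V)}\ge e^{-C\varepsilon r^2}Ee^{\Lambda_n(g)}$. Markov's inequality completes the proof. ∎

### A.5. Proofs of Theorems 4.1 and 4.2

**Lemma A.3.** *For every $\delta>0$ there are a regular $g$ and an $\eta>0$ such that, with probability tending to one, every $\eta$-perturbation satisfies $\Lambda_n(g)\le\delta r^2$ under $\mathbb H_0$ and $\Lambda_n(g)\ge\{\mathcal F(\lambda)-\delta\}r^2$ under $\mathbb H_1$.*

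*Proof.* By invariance we may take $A$ and $B$ to be identity matrices. Call $(W,V)$ *well conditioned* if the smallest singular values of both matrices are at least $\sqrt n/2$. Under $P_0$ or $P^g$, each matrix has independent, standardized, uniformly sub-Gaussian entries, and $p_j/n\to0$. The pair is therefore well conditioned with probability tending to one.

*Step 1: stability of the statistic.* Let $(W,V)$ be well conditioned and let $W'$ be arbitrary. Let $O$ and $O'$ be polar factors of $W$ and $W'$, with orthonormal rows. Then

$$
\operatorname{tr}W(O-O')^T\ge\tfrac14\sqrt n\,|O-O'|^2,\qquad\operatorname{tr}W'(O'-O)^T\ge0 .
$$

Adding these gives $\sqrt n\,|O-O'|\le4|W-W'|$. Up to a left rotation, $\hat W'$ is $\sqrt n$ times a polar factor of $W'$. By (A.2),

$$
\text{moving a well conditioned pair by a distance }\eta r\text{ changes }\Lambda_n(g)\text{ by at most }4K_g\eta r^2. \tag{A.8}
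$$

With Theorem 3.1, this proves the null assertion for any regular $g$ and all small $\eta$.

*Step 2: whitening under $P^g$.* Let $a=\nabla_W\ell(W,V)$. Each entry of $aW^T$ is a sum of $n$ independent terms of variance $O(\varepsilon^2)$. These terms are centered. Off the diagonal this follows from independence. On the diagonal it follows from $\int w\,\partial_1g\,d\gamma=\int(w^2-1)g\,d\gamma=0$.

Thus $|aW^T|=O_P(\varepsilon r\sqrt n)$, while $|S^{-1/2}-I|=O_P(r/\sqrt n)$. Consequently

$$
\operatorname{tr}a(\hat W-W)^T=O_P(\varepsilon r^2),\qquad|\hat W-W|^2=O_P(r^2).
$$

The same holds for $V$. By (A.7), $\ell(\hat W,\hat V)-\ell(W,V)=o_P(r^2)$.

Whitening commutes with rotations. Hence under $\bar P^g$ it changes the log-likelihood at the true parameter by $o_P(r^2)$. The same is then true at a posterior draw. With probability tending to one, at least half of the posterior mass therefore suffers a change of $o(r^2)$. This gives

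$$
\Lambda_n(g)\ge\log Z^g(X,Y)-o_P(r^2)=r^2\mathcal F_g(\lambda)-o_P(r^2).
$$

*Step 3: passage to $P$.* Let $d$ be the distance from $(W,V)$ to the set of well conditioned pairs with $\Lambda_n(g)\ge r^2\{\mathcal F_g(\lambda)-\delta/4\}$. By Step 2 and (F1), $E_{P^g}d=O(1)$. By (A.6), $E_Pd\le C_0r\{\|f-g\|+o(1)\}$.

For any regular $g'$, (F1) shows that the standard deviation of $d$ under $P$ is at most $C_0+W_2(P,P^{g'})$. Letting $g'$ approach $f$ shows that this standard deviation is $o(r)$. Hence $d\le C_0r\|f-g\|+o_P(r)$.

By (A.8), every $\eta$-perturbation then satisfies

$$
r^{-2}\Lambda_n(g)\ge\mathcal F_g(\lambda)-\delta/4-4K_g(C_0\|f-g\|+\eta)-o_P(1).
$$

Choose $g$ by (A.5), and then choose $\eta$. ∎

*Proof of Theorem 4.1.* By Lemma A.3, the test that rejects when $\Lambda_n(g)\ge\{\mathcal F(\lambda)-\delta\}r^2$ has power tending to one. By Theorem 3.1, its size is at most $\exp[-r^2\{\mathcal F(\lambda)-\delta-o(1)\}]$.

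Conversely, let a test $\varphi$ have power at least $\beta$ for all orthogonal $A,B$, and put $Z=d\bar P/dP_0$. By Theorem 2.1,

$$
E_{P_0}\varphi\ge E_{\bar P}\big[\varphi Z^{-1}\mathbf 1\{Z\le e^{r^2(\mathcal F(\lambda)+\delta)}\}\big]\ge\{\beta-o(1)\}e^{-r^2(\mathcal F(\lambda)+\delta)} .
$$

Letting $\delta\to0$ proves the theorem. ∎

*Proof of Theorem 4.2.* Part (a) is Lemma A.3 with $\delta=\mathcal F(\lambda)/3$.

For (b), Theorem 2.1 gives $\mathrm{KL}(\bar P\|P_0)=o(r^2)$. By (F1), there is a coupling of $D\sim\bar P$ and $D_0\sim P_0$ with $E|D-D_0|^2=o(r^2)$. Replace $D$ by $D_0$ whenever $|D-D_0|\le\eta r$. Since $A$ and $B$ are orthogonal, this is an $\eta$-perturbation.

The perturbed data equal $D_0$ with probability $1-o(1)$. Their rejection probability, averaged over $A,B$, is therefore at most the size plus $o(1)$. Some choice of $A,B$ does not exceed this average. ∎

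### A.6. Proof of Theorem 4.3

The Bayes risk under the Haar prior is $\|f\|^2-\kappa(n,0)$. The posterior mean is equivariant and has constant risk, so this is also the minimax risk.

By (A.3) and monotonicity in $m$, the number $\kappa(n,0)/2$ lies, up to $O(\varepsilon)$, between the left and right difference quotients of $H_r(\cdot,0)$ at $n\varepsilon^2/r$. Apply (A.4), and then let the length of the difference quotients tend to zero. ∎

## Appendix B. A Gaussian experiment of proportional rank

### B.1. Proof of Proposition 1

We use the large deviation principle for real Wishart matrices [13, Section 5.5]. It states that the ESD of $NN^T/r$ satisfies a large deviation principle in the weak topology, with speed $r^2$ and rate $\mathcal E_\theta(\rho)-\mathcal E_\theta(\rho_{\theta,0})$. The rate vanishes only at $\rho_{\theta,0}$.

The log-likelihood ratio at a matrix $G$ is

$$
l(G)=\log E_U\exp\{\sqrt{sr}\operatorname{tr}UG^T-sr^2/2\}.
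$$

It depends only on the ordered eigenvalues $x_i$ of $GG^T/r$. Taking $G$ and $G'$ diagonal gives

$$
|l(G)-l(G')|\le r\sqrt s\sum_i\big|\sqrt{x_i}-\sqrt{x_i'}\big| .
$$

Let $\mathcal N$ be the set where the ESD is within Lévy distance $\delta$ of $\rho_{\theta,s}$ and has mean at most $M$, with $M>s+1/\theta$. Its probability under the signal model tends to one. For fixed $M$, the oscillation of $l/r^2$ on $\mathcal N$ is at most some $\omega(\delta)$ that tends to zero with $\delta$. Changing measure shows that, on $\mathcal N$,

$$
\big|r^{-2}l+r^{-2}\log P(N\in\mathcal N)\big|\le\omega(\delta)+o(1).
$$

Since $l/r^2$ is bounded on $\mathcal N$, the rate at $\rho_{\theta,s}$ is finite. For large $M$, the restriction on the mean removes noise probability at most $e^{-cMr^2}$, which is then negligible. Letting $\delta\to0$ gives $l/r^2\to\psi_\theta(s)$ in probability under the signal model. The bound $|l(G)|\le r\sqrt s\,|G|+sr^2$ gives convergence of the mean.

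For independent uniform frames $U$ and $U'$, the variable $\operatorname{tr}UU'^T$ is centered and sub-Gaussian with bounded variance proxy, by concentration on the orthogonal group. The divergence is at most $\log E\exp(sr\operatorname{tr}UU'^T)\le Cs^2r^2$. Thus $\psi_\theta(s)\le Cs^2$, which gives the lower bound in (2.4).

The law $\rho_{\theta,s}$ has mean $s+1/\theta$ and variance $2s+1/\theta$. Let $\tilde\rho$ be its image under division by $1+\theta s$. For $s>0$, its variance differs from that of $\rho_{\theta,0}$, so $\tilde\rho\ne\rho_{\theta,0}$. Scaling gives

$$
\psi_\theta(s)=\frac s2-\frac{\log(1+\theta s)}{2\theta}+\mathcal E_\theta(\tilde\rho)-\mathcal E_\theta(\rho_{\theta,0})>\frac s2-\frac{\log(1+\theta s)}{2\theta}. \tag{B.1}
$$

For $q<1$ the supremum in (2.3) is attained, and the strict upper bound in (2.4) follows. ∎

### B.2. The overlap matrices

Let $f\in L^2(\gamma)$ be orthogonal to the polynomials of degree at most two. Observe

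$$
\sqrt t\,rT_\Theta,\qquad\sqrt{s_1r}\,U_1,\qquad\sqrt{s_2r}\,U_2
$$

in independent white noises. Call these data $\mathcal D$, and let $G_r(t,s_1,s_2)$ be $r^{-2}$ times their divergence from pure noise. By (F2), $G_r$ is convex and

$$
\nabla G_r=\tfrac12(\kappa,m_1,m_2),\qquad\kappa=E\|\langle T\rangle\|^2,\qquad m_j=r^{-1}E|\langle U_j\rangle|^2\in[0,1]. \tag{B.2}
$$

**Theorem B.1.** *For every $t\ge0$, $G_r(t,0,0)\to\mathcal F(t)$.*

Let $\mathcal M$ be the set of $r\times r$ matrices with entries in $\{0,\pm1\}$ and at most one nonzero entry in each row and column. Then $\log\#\mathcal M=O(r\log r)$. Define the seminorm

$$
\nu(K)=\max_{M\in\mathcal M}r^{-1}\operatorname{tr}MK .
$$

It is invariant under transposition.

**Lemma B.1.** *Fix $t,s_1,s_2\ge0$ and $\eta>0$. Let $d_j$ be the increase in $m_j$ when $s_j$ is increased by $\eta$. Then*

$$
E\,\nu(Q_j-m_jI)\le4\sqrt{d_j}+o(1).
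$$

*Proof.* Drop the index $j$. Put $\bar U=\langle U\rangle$ and $R=\bar U\bar U^T$.

*Step 1: $Q$ is close to $R$.* Let $H$ be either $U'$ or $\bar U$. Its rows have norm at most one, and it is conditionally independent of $U$ given $\mathcal D$.

Add the observation $\tilde U=U+\tilde N/\sqrt{\eta r}$, with $\tilde N$ an independent standard normal matrix. Let $\bar U^+$ be the new posterior mean. Then $E|\bar U^+-\bar U|^2=rd$.

Given $H$, each variable $r^{-1}\operatorname{tr}M(U-\tilde U)H^T$ is centered normal with variance at most $1/(\eta r^2)$. Hence $E\,\nu((U-\tilde U)H^T)=o(1)$.

Since $\bar U^+=E(U\mid\mathcal D,\tilde U,H)$, Jensen's inequality gives $E\,\nu((\bar U^+-\tilde U)H^T)=o(1)$ as well. Also $\nu(KH^T)\le|K|/\sqrt r$ for every $K$. The triangle inequality now gives

$$
E\,\nu((U-\bar U)H^T)\le\sqrt d+o(1).
$$

As $Q-R=(U-\bar U)U'^T+\bar U(U'-\bar U)^T$, we obtain $E\,\nu(Q-R)\le2\sqrt d+o(1)$.

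*Step 2: $R$ is close to $mI$.* For $M\in\mathcal M$ put $K=(2I+M+M^T)/4$, so that $0\preceq K\preceq I$. Consider the extra observation $\sqrt{\eta r}\,K^{1/2}U+\tilde N$. Let $\Gamma_K$ be the divergence from pure noise of its conditional law given $\mathcal D$.

The divergence of any law from the standard normal law is at least half the squared norm of its mean. Therefore

$$
\Gamma_K\ge\tfrac12\eta r\operatorname{tr}KR. \tag{B.3}
$$

The extra observation is a degraded version of $\tilde U$. Integrating the derivative formula in (F2) gives

$$
E\Gamma_K\le\tfrac12\eta r\operatorname{tr}\big(K\,E\bar U^+\bar U^{+T}\big).
$$

The experiment is invariant under simultaneous permutations of the rows of $U_1$ and $U_2$. Thus $E\bar U^+\bar U^{+T}$ has diagonal entries $m+d$ and a common off-diagonal entry $b$. Its eigenvalues lie in $[0,1]$, so $r|b|\le1$. It follows that

$$
E\Gamma_K\le\tfrac12\eta r\{(m+d)\operatorname{tr}K+2\}. \tag{B.4}
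$$

We next show that $\Gamma_K$ concentrates. Let $Z$ and $Z_K$ be the likelihood ratios, relative to pure noise, of the original and the enlarged data. Given the true parameter, $\log Z$ and $\log Z_K$ are $Cr$-Lipschitz functions of the Gaussian noise. Their laws do not depend on that parameter, by invariance under $(U_1,U_2)\mapsto(U_1O_1,U_2O_2)$ for orthogonal $O_1,O_2$.

Both are therefore sub-Gaussian about their means with variance proxy $Cr^2$. By conditional Jensen, so is $\Gamma_K=E(\log Z_K\mid\mathcal D)-\log Z$. Hence

$$
E\max_{M\in\mathcal M}(\Gamma_K-E\Gamma_K)\le Cr\sqrt{r\log r}=o(r^2).
$$

Combining this with (B.3) and (B.4) gives

$$
E\max_{M\in\mathcal M}r^{-1}\operatorname{tr}K(R-mI)\le d+o(1).
$$

Since $E\operatorname{tr}(R-mI)=0$, this says that $E\,\nu(R-mI)\le2d+o(1)$. Together with Step 1 and $d\le1$, this proves the lemma. ∎

**Lemma B.2.** *Suppose that, along a subsequence, $\lim_{\eta\to0}\limsup_r(d_1+d_2)=0$. Then $\kappa-\xi(m_1,m_2)\to0$ along that subsequence.*

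*Proof.* By Lemma B.1, $E\,\nu(Q_j-m_jI)\to0$. Fix $\delta>0$, and let $n_j$ be the number of entries of $Q_j-m_jI$ that exceed $\delta$ in absolute value.

Each row and column of this matrix has norm at most two, so it contains at most $4/\delta^2$ such entries. A greedy choice selects at least $n_j\delta^2/8$ of them in distinct rows and columns. Thus

$$
n_j\le8r\delta^{-3}\nu(Q_j-m_jI),\qquad En_j=o(r).
$$

These exceptional positions contribute $o(1)$ to the mean of (A.1). At every other diagonal position, $\xi(Q_{1,kk},Q_{2,kk})$ is within $\omega(\delta)$ of $\xi(m_1,m_2)$, where $\omega$ is a modulus of continuity of $\xi$ on $[-1,1]^2$.

At every other off-diagonal position, $\xi$ has no terms of degree below three, so

$$
|\xi(Q_{1,kl},Q_{2,kl})|\le\|f\|^2\delta\,(Q_{1,kl}^2+Q_{2,kl}^2).
$$

Since $|Q_j|^2\le r$, these positions contribute at most $2\|f\|^2\delta$ to (A.1). The mean of (A.1) is $\kappa$. Letting $\delta\to0$ completes the proof. ∎

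### B.3. Proof of Theorem B.1

The functions $G_r$ are convex, uniformly Lipschitz and zero at the origin. Let $G$ be any locally uniform subsequential limit. Write $s=(s_1,s_2)$. By Proposition 1,

$$
G(0,s)=\psi_{\theta_1}(s_1)+\psi_{\theta_2}(s_2).
$$

Suppose that $s_1,s_2>0$ and that $G(t,\cdot)$ is differentiable at $s$, with gradient $q/2$. Convergence of derivatives of convex functions gives $(m_1,m_2)\to q$ and verifies the hypothesis of Lemma B.2. Hence

$$
\nabla G_r(t,s)\to\tfrac12\big(\xi(q),q_1,q_2\big).
$$

Passing to the limit in the tangent plane inequality for $G_r$, we obtain, for all $t'\ge0$ and $s'\in[0,\infty)^2$,

$$
G(t',s')\ge G(t,s)+\tfrac12(t'-t)\xi(q)+\tfrac12q\cdot(s'-s). \tag{B.5}
$$

*Upper bound.* Take $t'=0$ in (B.5) and optimize over $s'$. This gives

$$
G(t,s)\le\tfrac t2\xi(q)+\tfrac12q\cdot s-J_{\theta_1}(q_1)-J_{\theta_2}(q_2)\le\mathcal F(t)+\tfrac12(s_1+s_2).
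$$

Points of differentiability are dense, so $G(t,0)\le\mathcal F(t)$.

*Lower bound.* Take $t=0$ and $s'=0$ in (B.5), with each $s_j$ a point of differentiability of $\psi_{\theta_j}$. Then $q_j=2\psi_{\theta_j}'(s_j)$ and $J_{\theta_j}(q_j)=s_jq_j/2-\psi_{\theta_j}(s_j)$. Therefore

$$
G(t',0)\ge\tfrac{t'}2\xi(q)-J_{\theta_1}(q_1)-J_{\theta_2}(q_2). \tag{B.6}
$$

Each $J_{\theta_j}$ is continuous as a map from $[0,1]$ to $[0,\infty]$. So (B.6) extends to the closure of the set of such $q$.

In each coordinate this closure contains $0$, because $\psi_\theta(s)\le Cs^2$. It contains $1$, by (B.1). Any gap in it corresponds to a corner of $\psi_{\theta_j}$, and $J_{\theta_j}$ is affine across such a gap. Since $\xi$ is convex in each variable on $[0,1]^2$, the right side of (B.6) is largest at an endpoint of the gap. Thus (B.6) holds for every $q\in[0,1]^2$, and $G(t',0)\ge\mathcal F(t')$.

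Every subsequential limit therefore satisfies $G(t,0)=\mathcal F(t)$, which proves the theorem. ∎
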